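# A short proof of global convergence for a variant of the SQP method, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mo, Zhang and Wei (2006) stated that every accumulation point of their SQP method for inequality constrained optimization is a strong or a weak stationary point. They assume bounded iterates and subproblem solutions, $C^2$ data, bounded and uniformly positive definite matrices, and linear independence, at every point, of the gradients of the constraints attaining the maximal violation. We show that the statement is false as printed, because one maximum in the algorithm is taken over too few constraints. With that maximum taken over all constraints, we give a short proof, under the same assumptions, of a stronger statement: the penalty parameter is eventually constant, the directions tend to zero, and every accumulation point is a KKT point. For the algorithm as printed, under the same assumptions, every accumulation point is a KKT point unless the whole sequence converges to an infeasible point at which at least two constraints attain the maximal violation.

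*Keywords:* SQP method; Inequality constrained optimization; Global convergence; Exact penalty function

## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1}$$

with smooth functions $f,c_i:\mathbb R^n\to\mathbb R$.

Sequential quadratic programming (SQP) computes a direction from a quadratic program with linearized constraints. Han [5] made the method globally convergent by a line search on an exact penalty function. The linearized constraints may, however, have no common solution. Remedies were given by Burke and Han [4], Zhou [13], and Zhang and Zhang [12], among others.

Mo, Zhang and Wei [8] use a single subproblem that is always feasible:

$$\begin{aligned}\min_{d,z}\quad & z+\tfrac12 d^TB_kd\\ \text{s.t.}\quad&\nabla f(x_k)^Td\le z,\\ &c_i(x_k)+\nabla c_i(x_k)^Td\le z,\quad i\in I.\end{aligned}\tag{2}$$

Subproblems of this kind come from the feasible direction methods of Topkis and Veinott [10]; see also [2,7,9]. Theorem 1 of [8] asserts that, under Assumptions 1–4 below, each accumulation point of the iterates is a strong stationary (KKT) point or a weak stationary point. Its proof is the only one we know. It comes after eight lemmas, imports two results from other papers, and treats bounded and unbounded penalty parameters separately.

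The closest result for another method is due to Auslender [1]; see also Bolte and Pauwels [3, Theorem 2.2]. There, a constraint qualification imposed at infeasible as well as feasible points makes the penalty parameter eventually constant, and all cluster points are KKT points. That theorem does not cover the method of [8], since its subproblem contains the penalty parameter and its update rule is different.

In this paper we follow the same plan and show that it is very short for subproblem (2). The main observation is that the penalty parameter $\sigma_k\ge1$ can increase only if both $d_k^TB_kd_k$ and the multiplier of the first constraint of (2) are $O(1/\sigma_k)$. Linear independence prevents them from tending to zero together. So the unbounded case of [8] never occurs, and weak stationary points are not needed. The remaining ingredients are standard: the optimality conditions of (2), and a step size estimate of the type used by Han [5,6]. No lemma of [8] is used.

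One formula of [8] has to be corrected. Its model of the constraint violation involves only the constraints that attain the maximal violation, although it is described as a continuous approximation. This model is discontinuous, and with it **Theorem 1 of [8] is false**, even for a linear program in two variables. The failure is a form of jamming, familiar from Wolfe's example [11]. We therefore treat both versions, under Assumptions 1–4.

- When the model involves all constraints, we prove the theorem of [8] with the stronger conclusion that every accumulation point is a KKT point (Theorem 1).
- For the model as printed, we give the counterexample. We then prove that the conclusion fails only if the whole sequence converges to an infeasible point at which at least two constraints attain the maximal violation (Theorem 2).

Section 2 recalls the algorithm. Section 3 contains the short proof, Section 4 deals with the printed model, and Section 5 concludes.

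## 2. The algorithm

Let

$$\Phi(x)=\max\{0,c_1(x),\dots,c_m(x)\},\qquad I_0(x)=\{i\in I: c_i(x)=\Phi(x)\}.$$

The merit function is $\Psi_\sigma=f+\sigma\Phi$ with $\sigma>0$. Given an index set $J(x)\subseteq I$, the changes of $\Phi$ and $\Psi_\sigma$ along $d$ are modelled by

$$\Phi^*(x;d)=\max\big(\{0\}\cup\{c_i(x)+\nabla c_i(x)^Td: i\in J(x)\}\big)-\Phi(x),\tag{3}$$

$$\theta_\sigma(x;d)=\nabla f(x)^Td+\sigma\Phi^*(x;d).$$

We call $J(x)=I$ the *full rule*; it makes $\Phi^*$ continuous. We call $J(x)=I_0(x)$, the choice written in [8], the *printed rule*. Everything else below is as in [8].

**Algorithm 1.**

*Step 0.* Choose $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, $\omega\in(0,1)$, $\beta\in(0,1/2)$ and $\sigma_0>0$. Put $k=0$.

*Step 1.* Let $(d_k,z_k)$ solve (2). Stop if $d_k=0$.

*Step 2.* If the test $\theta_{\sigma_k}(x_k;d_k)\le-d_k^TB_kd_k$ holds, put $\sigma_{k+1}=\sigma_k$. If it fails, put

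$$\sigma_{k+1}=\max\left\{\frac{\nabla f(x_k)^Td_k+d_k^TB_kd_k}{-\Phi^*(x_k;d_k)},\ 2\sigma_k\right\}.\tag{4}$$

*Step 3.* Put $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\omega,\omega^2,\dots\}$ with

$$\Psi_{\sigma_{k+1}}(x_k+td_k)-\Psi_{\sigma_{k+1}}(x_k)\le\beta t\,\theta_{\sigma_{k+1}}(x_k;d_k).\tag{5}$$

*Step 4.* Choose a symmetric positive definite $B_{k+1}$, increase $k$ by one, and return to Step 1.

## 3. Global convergence

From now on, $\{x_k\}$ is an infinite sequence generated by Algorithm 1, so $d_k\ne0$ for all $k$. The hypotheses are those of [8].

**Assumption 1.** $\{x_k\}$ and $\{(d_k,z_k)\}$ are bounded.

**Assumption 2.** $f,c_1,\dots,c_m$ are of class $C^2$.

**Assumption 3.** At each $x\in\mathbb R^n$, the gradients $\nabla c_i(x)$, $i\in I_0(x)$, are linearly independent.

**Assumption 4.** For some $M_1,M_2>0$, we have $M_1\|d\|^2\le d^TB_kd\le M_2\|d\|^2$ for all $k$ and $d$.

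**Definition 1.** A feasible point $x$ is a *KKT point*, or *strong stationary point*, if there are $\lambda_i\ge0$ with $\nabla f(x)+\sum_{i\in I}\lambda_i\nabla c_i(x)=0$ and $\lambda_ic_i(x)=0$ for $i\in I$.

A *weak stationary point* in [8] is a feasible point that satisfies a further limiting condition. We need only the fact that it is feasible.

Write

$$q_k=d_k^TB_kd_k,\quad \Phi_k=\Phi(x_k),\quad \Phi_k^*=\Phi^*(x_k;d_k),\quad\theta_k=\theta_{\sigma_{k+1}}(x_k;d_k).$$

Put $c_0\equiv0$, $g_0=\nabla f$, and $g_i=\nabla c_i$ for $i\in I$. The constraints of (2) then read $c_i(x_k)+g_i(x_k)^Td\le z$ for $0\le i\le m$. Since (2) is a convex quadratic program, its solution is characterized by feasibility and the existence of multipliers $\mu_k=(\mu_{k0},\dots,\mu_{km})\ge0$ with

$$\sum_{i=0}^m\mu_{ki}=1,\qquad B_kd_k+\sum_{i=0}^m\mu_{ki}g_i(x_k)=0,\tag{6}$$

$$\mu_{ki}\big(c_i(x_k)+g_i(x_k)^Td_k-z_k\big)=0,\qquad 0\le i\le m.\tag{7}$$

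The next three lemmas hold under either rule.

**Lemma 1.** *For every $k$, Step 2 is well defined, $\theta_k\le-q_k$, and*

$$z_k+q_k\le(1-\mu_{k0})\Phi_k.\tag{8}$$

*If the test in Step 2 fails, then*

$$\sigma_k\min\{\Phi_k,\ q_k+\mu_{k0}\Phi_k\}<\Phi_k.\tag{9}$$

**Proof.** Multiplying the second equation of (6) by $d_k$ and using (7) gives $z_k+q_k=\sum_{i\in I}\mu_{ki}c_i(x_k)$, whence (8). By the constraints of (2) and by (8),

$$-\Phi_k^*\ge\Phi_k-\max\{0,z_k\}\ge\min\{\Phi_k,\ q_k+\mu_{k0}\Phi_k\}.$$

If the test fails, then

$$-\sigma_k\Phi^*_k<\nabla f(x_k)^Td_k+q_k\le z_k+q_k\le\Phi_k,$$

and (9) follows. In that case (9) forces $\Phi_k>0$. As $q_k>0$, we get $-\Phi_k^*>0$, so (4) is defined and yields $\theta_k\le-q_k$. If the test holds, this inequality is the test itself. □

**Lemma 2.** *Suppose that $(x_k,d_k,\mu_k)\to(\hat x,0,\hat\mu)$ along a subsequence. Then $\hat\mu_0>0$ and $\hat x$ is a KKT point.*

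**Proof.** Along the subsequence, $B_kd_k\to0$ by Assumption 4, and

$$z_k=\max_{0\le i\le m}\{c_i(x_k)+g_i(x_k)^Td_k\}\to\Phi(\hat x).$$

So (6) and (7) give

$$\sum_{i=0}^m\hat\mu_i=1,\qquad\sum_{i=0}^m\hat\mu_ig_i(\hat x)=0,\qquad\hat\mu_i\big(c_i(\hat x)-\Phi(\hat x)\big)=0\quad(0\le i\le m).$$

If $\hat\mu_0=0$, this is a linear dependence among $\nabla c_i(\hat x)$, $i\in I_0(\hat x)$, contrary to Assumption 3. Hence $\hat\mu_0>0$. The last equation with $i=0$ now gives $\Phi(\hat x)=0$, and Definition 1 holds with $\lambda_i=\hat\mu_i/\hat\mu_0$. □

The multipliers lie in the compact unit simplex. Hence their convergence in Lemma 2 can always be arranged by passing to a further subsequence.

**Lemma 3.** *For all large $k$, $\sigma_k$ equals a constant $\sigma$. Moreover, $\sum_k t_kq_k<\infty$.*

**Proof.** Suppose that the test in Step 2 fails for all $k$ in an infinite set $K$. Then $\sigma_k\to\infty$ by (4). For $k\in K$ with $\sigma_k\ge1$, the minimum in (9) cannot be $\Phi_k$, so

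$$q_k+\mu_{k0}\Phi_k<\Phi_k/\sigma_k .$$

Thus $q_k<\Phi_k/\sigma_k$ and $\mu_{k0}<1/\sigma_k$. Since $\{\Phi_k\}$ is bounded, $d_k\to0$ and $\mu_{k0}\to0$ along $K$. A subsequence of $K$ on which $(x_k,\mu_k)$ converges contradicts Lemma 2. This proves the first claim.

For large $k$, (5) and Lemma 1 give $\beta t_kq_k\le\Psi_\sigma(x_k)-\Psi_\sigma(x_{k+1})$. Summation proves the second claim, because $\{\Psi_\sigma(x_k)\}$ is bounded. □

We can now prove the convergence theorem.

**Theorem 1.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 with the full rule, and let Assumptions 1–4 hold. Then $\sigma_k$ is eventually constant, $d_k\to0$, and every accumulation point of $\{x_k\}$ is a KKT point of (1). In particular, every accumulation point is a strong or a weak stationary point.*

**Proof.** Let $k$ be so large that $\sigma_{k+1}=\sigma$, as in Lemma 3, and let $t\in[0,1]$. All points $x_k+td_k$ lie in one ball. By Taylor's formula and Assumption 4, there is $L>0$, independent of $k$ and $t$, such that

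$$h(x_k+td_k)\le h(x_k)+t\nabla h(x_k)^Td_k+Lt^2q_k,\qquad h\in\{f,c_0,\dots,c_m\}.\tag{10}$$

Under the full rule, for every $0\le i\le m$,

$$\begin{aligned}c_i(x_k)+t\nabla c_i(x_k)^Td_k&=(1-t)c_i(x_k)+t\big(c_i(x_k)+\nabla c_i(x_k)^Td_k\big)\\&\le(1-t)\Phi_k+t(\Phi_k+\Phi_k^*).\end{aligned}$$

Together with (10), this gives

$$\Phi(x_k+td_k)\le\Phi_k+t\Phi_k^*+Lt^2q_k.\tag{11}$$

Put $C=(1+\sigma)L$. From (10) for $f$, (11), and $q_k\le-\theta_k$, we obtain

$$\Psi_\sigma(x_k+td_k)-\Psi_\sigma(x_k)\le t\theta_k+Ct^2q_k\le(1-Ct)\,t\theta_k.\tag{12}$$

Since $\theta_k<0$, (5) holds whenever $t\le(1-\beta)/C$. Therefore $t_k\ge\omega\min\{1,(1-\beta)/C\}$. Lemma 3 now gives $q_k\to0$, hence $d_k\to0$. By Lemma 2, every accumulation point is a KKT point. □

**Remark.** If the algorithm stops with $d_k=0$, the proof of Lemma 2, applied to a constant sequence, shows that $x_k$ is a KKT point.

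## 4. Results for the printed rule

The full rule was used only to obtain (11). The following example shows that it cannot be dispensed with. The values of $\omega$, $\beta$ and $\sigma_0$ are those used in the experiments of [8].

**Example 1.** With $x=(u,v)^T$, consider

$$\begin{aligned}\min\quad& f(x)=-3u\\ \text{s.t.}\quad& c_1(x)=4u+v+4\le0,\\ &c_2(x)=u+4\le0.\end{aligned}$$

This linear program has the solution $(-4,0)^T$, and Assumptions 2 and 3 hold. Run Algorithm 1 with the printed rule, $\omega=1/2$, $\beta=1/4$, $\sigma_0=1$, every $B_k$ equal to the identity, and $x_0=(1/3,0)^T$. We claim that, for all $k$,

$$x_k=(s_k,0)^T\quad\text{with } s_k=4^{-k}/3,\qquad\sigma_k=1.$$

This holds for $k=0$. Assume it for some $k$. Then $\Phi_k=4s_k+4$ and $I_0(x_k)=\{1\}$.

*Step 1.* At $d=(-1,0)^T$, the left-hand sides of the three constraints of (2) are $3$, $4s_k$ and $s_k+3$. The last is the largest, and $d+\nabla c_2=0$. So (6) and (7) hold with $\mu_k=(0,0,1)$, and

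$$d_k=(-1,0)^T,\qquad z_k=s_k+3,\qquad q_k=1.$$

*Step 2.* We have $\Phi_k^*=4s_k-(4s_k+4)=-4$, so $\theta_1(x_k;d_k)=3-4=-q_k$. The test holds and $\sigma_{k+1}=1$.

*Step 3.* For $u>-4$ we have $\Psi_1(u,0)=4+\max\{u,-2u\}$. Hence, for $t\in(0,1]$,

$$\Psi_1(x_k+td_k)-\Psi_1(x_k)=\max\{-t,\ 2t-3s_k\}.\tag{13}$$

This is at most $-t/4$ exactly when $t\le\frac43s_k=\frac49\,4^{-k}$. Since $\frac14<\frac49<\frac12$, we get $t_k=4^{-k-1}$. Then $s_k-t_k=4^{-k-1}/3$, which proves the claim.

Assumptions 1 and 4 therefore hold as well. But $x_k\to(0,0)^T$, where $c_1=c_2=4$. The limit is infeasible, so it is neither a strong nor a weak stationary point. Thus Theorem 1 of [8] is false with the printed rule.

The example also locates the error. Inequality (27) of [8] asserts the first inequality of (12), with a constant independent of $k$. At $t=3s_k=4^{-k}$, by (13), it would say $t\le-t+Ct^2$, which fails for large $k$. The discontinuity of the printed model is visible too: $\Phi^*(x_k;d_k)=-4$ for all $k$, whereas $\Phi^*\big((0,0)^T;(-1,0)^T\big)=-1$.

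Every failure of the printed rule is of this kind.

**Theorem 2.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 with the printed rule, and let Assumptions 1–4 hold. Then $\sigma_k$ is eventually constant, and exactly one of the following holds:*

1. *every accumulation point of $\{x_k\}$ is a KKT point of (1);*
2. *the whole sequence converges to an infeasible point $\hat x$, and $I_0(\hat x)$ has at least two elements.*

**Proof.** The first assertion is in Lemma 3, and the two alternatives exclude each other. Let $\hat x$ be an accumulation point that is not a KKT point. By Lemma 2, there are $r,\eta>0$ and $k_1$ such that

$$\|d_k\|\ge\eta\quad\text{whenever } k\ge k_1\text{ and }\|x_k-\hat x\|\le r.$$

We first show, by a standard finite length argument, that $x_k\to\hat x$. By Lemma 3 and Assumption 4, we can choose $N\ge k_1$ with

$$\|x_N-\hat x\|\le r/2,\qquad\sum_{k\ge N}t_k\|d_k\|^2\le\eta r/2.$$

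If $x_N,\dots,x_p$ are within distance $r$ of $\hat x$, then

$$\sum_{k=N}^p\|x_{k+1}-x_k\|\le\frac1\eta\sum_{k=N}^pt_k\|d_k\|^2\le\frac r2,$$

so $x_{p+1}$ is within distance $r$ of $\hat x$ too. By induction, this bound holds for all $p\ge N$. Hence $\{x_k\}$ is a Cauchy sequence and converges to $\hat x$. Also $\|d_k\|\ge\eta$ for all $k\ge N$, so $t_k\to0$.

Suppose that the second alternative fails. We show that, for some $\delta\in(0,1]$, (11) holds for all large $k$ and all $t\in[0,\delta]$. Note that (10) is valid under either rule.

*Case 1: $\hat x$ is feasible.* Then $\Phi_k\to0$, while $q_k\ge M_1\eta^2$ for $k\ge N$. By (8), $z_k<0$ for large $k$. All linearized constraints in (3) are then negative, so both rules give $\Phi_k^*=-\Phi_k$. The derivation of (11) applies, with $\delta=1$.

*Case 2: $\hat x$ is infeasible and $I_0(\hat x)=\{j\}$.* On a neighbourhood of $\hat x$ we have $\Phi=c_j$ and $I_0=\{j\}$. As $\{d_k\}$ is bounded, there is $\delta\in(0,1]$ such that $x_k+td_k$ lies in this neighbourhood for all large $k$ and all $t\in[0,\delta]$. By (3), $\nabla c_j(x_k)^Td_k\le\Phi_k^*$. So (10) with $h=c_j$ gives (11).

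In both cases (12) follows for $t\in[0,\delta]$. Hence $t_k\ge\omega\min\{\delta,(1-\beta)/C\}$ for large $k$, contradicting $t_k\to0$. □

## 5. Conclusions

Under the four assumptions of [8], the penalty parameter of Algorithm 1 changes only finitely often. This follows from one estimate on the subproblem and one passage to the limit. When the model (3) involves all constraints, a standard step size bound then shows that every accumulation point is a KKT point. With the model as printed in [8], the conclusion claimed there holds if and only if the iterates do not converge to an infeasible point, and Example 1 shows that they can. Using all constraints in (3) removes this failure and needs no further function or gradient evaluations.

## References

[1] A. Auslender, An extended sequential quadratically constrained quadratic programming algorithm for nonlinear, semidefinite, and second-order cone programming, J. Optim. Theory Appl. 156 (2013) 183–212.

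[2] J. Birge, L. Qi, Z. Wei, A variant of the Topkis–Veinott method for solving inequality constrained optimization problems, Appl. Math. Optim. 41 (2000) 309–330.

[3] J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016) 442–465. Numbering as in arXiv:1409.8147.

[4] J.V. Burke, S.P. Han, A robust sequential quadratic programming method, Math. Programming 43 (1989) 277–303.

[5] S.P. Han, A globally convergent method for nonlinear programming, J. Optim. Theory Appl. 22 (1977) 297–309.

[6] S.P. Han, Variable metric methods for minimizing a class of nondifferentiable functions, Math. Programming 20 (1981) 1–13.

[7] D. Li, J. Milz, A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842, 2026.

[8] J. Mo, K. Zhang, Z. Wei, A variant of SQP method for inequality constrained optimization and its global convergence, J. Comput. Appl. Math. 197 (2006) 270–281.

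[9] E. Polak, R. Trahan, D.Q. Mayne, Combined phase I–phase II methods of feasible directions, Math. Programming 17 (1979) 61–73.

[10] D.M. Topkis, A.F. Veinott, On the convergence of some feasible direction algorithms for nonlinear programming, SIAM J. Control 5 (1967) 268–279.

[11] P. Wolfe, On the convergence of gradient methods under constraint, IBM J. Res. Develop. 16 (1972) 407–411.

[12] J. Zhang, X. Zhang, A robust SQP method for optimization with inequality constraints, J. Comput. Math. 21 (2003) 247–256.

[13] G. Zhou, A modified SQP method and its global convergence, J. Global Optim. 11 (1997) 193–205.
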